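# The Depth Rate of Oblique Decision Trees with Feature Concatenation: A Disproof of $1/K^2$ and a Short Proof of $1/K$

Claude

*Autonomous unpublished manuscript*

## Abstract

An Oblique Decision Tree (ODT) partitions the feature space by hyperplanes. Lyu et al. (2025) add a feature concatenation step and state that the resulting method, FC-ODT, satisfies an oracle inequality whose approximation term is $O(1/K^2)$ at depth $K$. This theorem is false, so it has no proof at full strength. A short Gaussian argument shows that no oblique tree with affine leaves beats the order $1/K$ uniformly in the dimension. A second example shows that the large-sample risk of FC-ODT is at least $1/180$ at every depth. We then give an elementary proof of the same oracle inequality with the optimal term $1/K$, for FC-ODT with nearly greedy splits, an intercept and clipped output.

## 1 Introduction

Greedy regression trees satisfy risk bounds that need no assumption on the distribution of the features. For sums of ridge functions of bounded variation, Cattaneo et al. (2024) bound the approximation error of a depth-$K$ oblique CART tree by $O(1/K)$.

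Lyu et al. (2025) propose FC-ODT, in which each node fits a ridge regression, splits along the fitted score, and hands that score to its children as a new feature. Their main theorem replaces $1/K$ by $1/K^2$.

In this work, we set out to simplify the proof of that theorem, and find that the statement fails for two independent reasons. First, every concatenated feature is affine, so a prediction still depends on only $K+1$ linear measurements of the input. Second, a fitted regression direction can miss part of the signal at every level of the tree. Our contributions are as follows:

- We prove a lower bound of order $1/K$ for all depth-$K$ oblique trees with affine leaves, however they are trained (Theorem 1). This refutes the stated theorem.
- We give one distribution on which FC-ODT has no rate in $K$ at all (Theorem 2). Letting the constants depend on the distribution therefore does not save the statement.
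- We prove a corrected theorem with the same function class, tail assumption, leading factor 2 and estimation rate (Theorem 3). The proof treats the ridge penalty exactly, and needs no orthonormal tree expansion, covering-number theorem or separate case for large responses. It also gives two conditional forms of the $1/K^2$ bound (Corollary 4).

**Organization.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 describes FC-ODT and its repair. Section 5 states the results, Section 6 proves them, and Section 7 concludes.

## 2 Related Work

### 2.1 Oblique Decision Tree

Oblique splits go back to Breiman et al. (1984). Klusowski and Tian (2024) prove the $1/K$ bound for axis-parallel CART. Cattaneo et al. (2024), the closest work to Theorem 3, extend it to oblique splits and least squares leaves. They also allow randomized searches that may fail to find a good split, which we do not treat. Our training error bound shortens the argument of these two papers and adapts it to ridge fits. Its final recursion is standard in greedy approximation (Barron et al., 2008). To pass from training error to risk, we use the offset symmetrization of Liang et al. (2015) in place of the deviation inequality of Györfi et al. (2002). Clipping at a level set by the responses is used for linear model trees by Raymaekers et al. (2023).

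On the negative side, Tan et al. (2022) prove lower bounds in the sample size for axis-parallel trees with constant leaves. We know of no earlier depth lower bound for arbitrary oblique trees on the present class. Its main device, conditioning a Gaussian vector on adaptive linear measurements, is classical in information-based complexity (Traub et al., 1988). Theorem 2 uses the familiar blindness of linear regression to symmetric effects. Zhang and Luo (2025) describe a similar failure for a different splitting rule.

### 2.2 Feature Concatenation

Deep Forest (Zhou and Feng, 2017) appends the predictions of one layer to the input of the next. Those predictions are nonlinear in the input. Lyu et al. (2025) bring the idea inside a single tree, where the appended scores are affine. Concatenation then changes the penalty but does not enlarge the class of piecewise affine predictors. We refer throughout to the February 2025 arXiv version of their paper, and make no claim about its experiments.

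## 3 Preliminary

### 3.1 Setting

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)\in[0,1]^d\times\mathbb R$, and let $f(x)=\mathbb E[y\mid x]$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb P_x)$, $\|\cdot\|_n$ for its empirical version, and $|\cdot|$ for the Euclidean norm. For a region $t$, put

$$\langle u,v\rangle_t=\frac1n\sum_{x_i\in t}u_iv_i,\qquad \|u\|_t^2=\langle u,u\rangle_t,\qquad w(t)=\langle1,1\rangle_t,$$

where a function is identified with its values on the sample.

### 3.2 Trees

An oblique tree divides each internal node $t$ by a hyperplane into children $t_L$ and $t_R$. The root has depth $0$, and $T_k$ denotes the set of leaves of the tree cut off at depth $k$. For a response $r$, the CART impurity decrease of a split is

$$\widehat\Delta(r)=\frac{w(t_L)\,w(t_R)}{w(t)}\,(\bar r_{t_L}-\bar r_{t_R})^2, \tag{1}$$

where bars denote sample means, and $\widehat\Delta=0$ if a child is empty. This is the drop in squared error when one constant fit on $t$ is replaced by a constant fit on each child.

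## 4 The Proposed Approach

This section recalls FC-ODT and specifies the three changes under which we prove an upper bound.

### 4.1 Feature Concatenation

Let $t$ have depth $k$, and let $s_0,\dots,s_{k-1}$ be the scores of its ancestors. The inherited prediction is $\ell_t^-=\sum_{j<k}s_j$. The score of $t$ is the function $s_t=c+a^\top x+\sum_{j<k}\theta_js_j$ whose coefficients minimize

$$n\|y-\ell_t^--s_t\|_t^2+\lambda(|a|^2+|\theta|^2),\qquad\lambda\ge0. \tag{2}$$

Put $\ell_t=\ell_t^-+s_t$ and $r_t=y-\ell_t$. By induction, $s_t$ and $\ell_t$ are affine in $x$.

The formulas of Lyu et al. show no intercept $c$. Our negative results hold with or without it.

### 4.2 Finding Oblique Splits

The **original rule** splits $t$ according to whether $s_t(x)<b$. The threshold $b$ maximizes (1) for the current response $y-\ell_t^-$.

For the repair, let $\Delta^*(t)$ be the maximum of $\widehat\Delta(r_t)$ over all hyperplanes, and fix $\kappa\in(0,1]$. A split into nonempty children is **$\kappa$-greedy** if

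$$\|r_t\|_t^2-\|r_{t_L}\|_{t_L}^2-\|r_{t_R}\|_{t_R}^2\ge\kappa\,\Delta^*(t). \tag{3}$$

With an intercept, each child can fit a constant in (2) at no penalty, so the left side is at least $\widehat\Delta(r_t)$. Hence any split with $\widehat\Delta(r_t)\ge\kappa\Delta^*(t)$ is $\kappa$-greedy.

### 4.3 Tree Construction

A **$\kappa$-greedy FC-ODT** of depth $K$ is built as follows.

1. Every node is fitted by (2), with the intercept.
2. Every node of depth less than $K$ receives a $\kappa$-greedy split, unless $\Delta^*(t)=0$, in which case it may stay a leaf.
3. On a leaf $t$, the output is $\ell_t$ clipped to $[-Y,Y]$, where $Y=\max_i|y_i|$.

The following lemma contains what we need to know about the residuals.

**Lemma 1 (Residuals).** *If a node $t$ of depth $k$ is fitted with the intercept, then for every half-space $H$,*

$$\langle r_t,1\rangle_t=0,\qquad \langle r_t,\ell_t\rangle_t\ge-\frac{\lambda k}{4n},\qquad |\langle r_t,\mathbf 1_H\rangle_t|\le\frac12\sqrt{w(t)\Delta^*(t)}.$$

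**Remark.** A ridge fit is not an orthogonal projection, and the middle inequality takes the place of orthogonality. This is where concatenation helps. Because the earlier scores are features, the normal equations control their correlation with the residual.

## 5 Theoretical Analysis

In this section, we state the claim of Lyu et al., refute it, and give its replacement.

**Definition 1 (Ridge expansions; Cattaneo et al., 2024).** The class $\mathcal G$ consists of the finite sums $g(x)=\sum_jg_j(a_j^\top x)$ in which each $g_j$ has bounded variation on $\{a_j^\top x:x\in[0,1]^d\}$. Its closure in $L^2(\mathbb P_x)$ is $\mathcal F$.

**Definition 2 (Total variation).** For such a sum and a node $t$, let $V(t)$ be the sum over $j$ of the variation of $g_j$ on $\{a_j^\top x:x\in t\}$. Put $V=V([0,1]^d)$. For $g\in\mathcal F$, let $\|g\|_{\mathcal L_1}$ be the limit, as $\eta\downarrow0$, of the infimum of $V$ over all sums within distance $\eta$ of $g$.

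**Assumption 1 (Exponential tails).** For some $c_1,c_2,M>0$, we have $\mathbb P(|y|>M+s\mid x)\le c_1e^{-c_2s^2}$ for all $s\ge0$ and all $x$.

**Claim (Lyu et al., 2025, Section 5).** *If $f\in\mathcal G$ and Assumption 1 holds, then for all $K,n\ge1$ the output $h$ of a depth-$K$ FC-ODT satisfies*

$$\mathbb E\|h-f\|^2\le2\inf_{g\in\mathcal F}\left\{\|g-f\|^2+C_1\frac{\|g\|_{\mathcal L_1}^2}{K^2}+C_2\frac{2^Kd\log^2n}{n}\right\}, \tag{4}$$

*with constants $C_1(B,M)$ and $C_2(c_1,c_2,B,M)$.*

The source prints the infimum over $f$, which we read as $g$. Its proof uses $B$ as a truncation level for $y$ and arrives at $C_1=2M/B$. Both examples below have $|y|\le5/4$, so $B$, $M$, $c_1$ and $c_2$ can be fixed once and for all. Taking $g=f$, the Claim implies that for every $K$,

$$\limsup_{n\to\infty}\mathbb E\|h-f\|^2\le\frac{2C_1\|f\|_{\mathcal L_1}^2}{K^2}. \tag{5}$$

**Theorem 1 (Lower bound for all oblique trees).** *Let $K\ge1$ and $d=2K+2$. There are a distribution of $x$ on $[0,1]^d$ and a function $f\in\mathcal G$, with $0\le f\le1/2$ and $\|f\|_{\mathcal L_1}\le1$, such that*

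$$\|h-f\|^2\ge\frac1{1280(K+1)}$$

*for every oblique tree $h$ of depth at most $K$ whose output on each leaf $t$ has the form $\psi_t(a_t^\top x)$, with $\psi_t:\mathbb R\to\mathbb R$ measurable.*

**Remark.** The theorem covers constant, affine and clipped affine leaves, under any splitting rule. With $y=f(x)$, it contradicts (5) as soon as $K^2>2560\,C_1(K+1)$. **The Claim is therefore false.**

**Theorem 2 (No depth rate for the original rule).** *Let $x=(u,v,1)$ with $(u,v)$ uniform on $[0,1]^2$, and let*

$$y=f(x)=u^2+(v-\tfrac12)^2.$$

*Grow FC-ODT by the original rule to depth at most $K$, with any stopping criterion and with $\lambda$ in a bounded set. Let $h$ be affine on each leaf. Then, for every $K$,*

$$\liminf_{n\to\infty}\mathbb E\|h-f\|^2\ge\frac1{180}.$$

**Remark.** This distribution does not depend on $K$, so (5) fails even if $C_1$ depends on the distribution. The source also uses the letter $K$ for the number of summands in Definition 1. Since this $f$ has two summands, restricting their number to $K$ does not help.

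**Theorem 3 (Corrected consistency rate).** *Under Assumption 1, for all $K\ge1$ and $n\ge2$, the output $h$ of a $\kappa$-greedy FC-ODT of depth $K$ satisfies*

$$\mathbb E\|h-f\|^2\le2\inf_{g\in\mathcal F}\left\{\|g-f\|^2+\frac{\|g\|_{\mathcal L_1}^2}{\kappa K}+(C+\lambda)\frac{2^Kd\log^2n}{n}\right\},$$

*where $C$ depends only on $c_1,c_2,M$. The function $f$ need not belong to $\mathcal F$.*

By Theorem 1, the order $1/K$ is optimal. To say when $1/K^2$ is available, fix a sum $g\in\mathcal G$ and put

$$W_k=\sum_{t\in T_k}w(t)V(t)^2\le V^2.$$

**Corollary 4 (Conditional forms of the Claim).** *In the setting of Theorem 3:*

*(a) Inequality (4) holds with $C_1=\kappa^{-1}\log_2n$ and $C_2=C+\lambda$.*

*(b) If $\mathbb EW_k\le AV^2/(k+1)$ for $0\le k<K$, then*

$$\mathbb E\|h-f\|^2\le2\left\{\|g-f\|^2+\frac{2AV^2}{\kappa K^2}+(C+\lambda)\frac{2^Kd\log^2n}{n}\right\}.$$

**Remark.** The logarithm in (a) is necessary, since Theorem 1 with $n=4^K$ forces $C_1$ to be at least of order $\log n$.

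Part (b) locates the gap in Section 6.2 of Lyu et al. That section asserts a $1/k$ decay of the averaged squared local variation, supported only by an analogy with boosting. By Theorem 1, the hypothesis of (b) cannot hold with a universal $A$. Their argument also drops the factor measuring how close a split is to optimal. Theorem 2 shows that some such condition is needed.

## 6 Proofs

We use two classical facts.

- **Counting.** A system of $m$ affine inequalities in $p$ real parameters has at most $\sum_{j\le p}\binom mj\le(m+1)^p$ truth patterns. This is the bound on the number of cells of a hyperplane arrangement (Matoušek, 2002, Section 6.1).
- **Uniform strong law.** Fix $K$ and a bounded measurable function $p$. Almost surely, $\langle p,1\rangle_t\to\mathbb E[p(x)\mathbf 1_t(x)]$ uniformly over all intersections $t$ of at most $K$ half-spaces (Pollard, 1984, Chapter II). Only Theorem 2 needs this.

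### 6.1 Proof of Lemma 1

The normal equations of (2) are

$$\langle r_t,1\rangle_t=0,\qquad n\langle r_t,x\rangle_t=\lambda a,\qquad n\langle r_t,s_j\rangle_t=\lambda\theta_j.$$

Since $\ell_t=c+a^\top x+\sum_{j<k}(1+\theta_j)s_j$, they give

$$n\langle r_t,\ell_t\rangle_t=\lambda|a|^2+\lambda\sum_{j<k}\theta_j(1+\theta_j)\ge-\frac{\lambda k}4.$$

Let $S=\langle r_t,\mathbf 1_H\rangle_t$, and suppose $S\ne0$. Splitting $t$ by $H$ gives nonempty children with residual means $S/w(t_L)$ and $-S/w(t_R)$. By (1),

$$\Delta^*(t)\ge\frac{S^2w(t)}{w(t_L)w(t_R)}\ge\frac{4S^2}{w(t)}.\qquad\blacksquare$$

### 6.2 Proof of Theorem 1

Let $z$ be standard Gaussian in $\mathbb R^d$, and let $H:\mathbb R^d\to[0,4d]$ be any tree of the stated kind.

**A tree cannot predict $|z|^2$.** Fix a leaf $t$. Choose a subspace of dimension $K+1$ containing $a_t$ and the normals of the splits above $t$, and let $P$ be the orthogonal projection onto it. Both $\mathbf 1_t$ and $H\mathbf 1_t$ are functions of $Pz$.

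Now $|z|^2=|Pz|^2+|z-Pz|^2$. The last term is independent of $Pz$ and is chi-squared with $d/2$ degrees of freedom, so its variance is $d$. Conditioning on $Pz$ gives $\mathbb E[(|z|^2-c-H)^2\mathbf 1_t]\ge d\,\mathbb P(t)$ for every constant $c$. Summing over the leaves,

$$\mathbb E(|z|^2-c-H)^2\ge d. \tag{6}$$

**Truncating the target.** Put $F(z)=\sum_j\min(z_j^2,4)$. Then $F=|z|^2-U$, where $U=\sum_j(z_j^2-4)_+$. Since $(s^2-4)_+\le s^4/16$ and $\mathbb Ez_1^8=105$,

$$\operatorname{Var}U\le\frac{105\,d}{256}<\frac{4d}9.$$

The triangle inequality and (6), with $c=\mathbb EU$, give

$$\mathbb E(F-H)^2\ge\left(\sqrt d-\tfrac23\sqrt d\right)^2=\frac d9.$$

**Truncating the input.** Choose a cube $Q=[-R,R]^d$ with $(4d)^2\,\mathbb P(z\notin Q)\le d/90$. This choice does not depend on $H$. As $|F-H|\le4d$,

$$\mathbb E[(F-H)^2\mid z\in Q]\ge\frac d9-\frac d{90}=\frac d{10}.$$

Condition on $z\in Q$, and set $x_j=(z_j+R)/(2R)$ and $f(x)=F(z)/(8d)$. Then $0\le f\le1/2$, and $f$ is a sum of $d$ ridge functions, each of variation at most $1/d$.

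Given $h$, clip it to $[0,1/2]$. This preserves its form and does not increase its error. Then $H(z)=8d\,h(x)$ is a tree as above, and

$$\|h-f\|^2\ge\frac{d/10}{64d^2}=\frac1{1280(K+1)}.\qquad\blacksquare$$

### 6.3 Proof of Theorem 2

We regard nodes as subsets of the unit square and affine functions as functions of $(u,v)$. On a strip $[\alpha,\beta]\times[0,1]$ with $\alpha<\beta$, the best affine approximation of $f$ in $L^2$ is

$$\ell^*=(\alpha+\beta)u+\text{const}.$$

Moreover, $(v-\frac12)^2-\frac1{12}$ is orthogonal on $[0,1]$ to the affine functions of $v$, and has squared norm $1/180$. Integrating first in $v$, every affine $\ell$ therefore satisfies

$$\int_{[\alpha,\beta]\times[0,1]}(f-\ell)^2\ge\frac{\beta-\alpha}{180}. \tag{7}$$

Fix a sample sequence on which the uniform strong law holds for all monomials of degree at most four. By Fatou's lemma, it suffices to show that every subsequence of sample sizes has a further subsequence along which $\liminf\|h-f\|^2\ge1/180$. There are finitely many tree shapes, so we may assume the shape is fixed.

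Passing to further subsequences, we show from the root down that every node converges to a strip of positive width, and that $\ell_t\to\ell^*$ at every internal node. Convergence of nodes means that the area of the symmetric difference tends to zero. The root is a strip. Suppose that an internal node $t$ converges to $[\alpha,\beta]\times[0,1]$ and that its ancestors have been treated.

**The fit.** The function $\ell^*-\ell_t^-$ has bounded coefficients in the raw features $(u,v,1)$. Using it as a competitor in (2) gives

$$\|y-\ell_t\|_t^2\le\|y-\ell^*\|_t^2+O(1/n).$$

The map $\ell\mapsto\|y-\ell\|_t^2$ is a quadratic in three variables. Its coefficients converge to those of a strictly convex quadratic minimized at $\ell^*$. Hence $\ell_t\to\ell^*$.

**The direction.** The $v$-coefficient of $s_t=\ell_t-\ell_t^-$ thus tends to zero. Its $u$-coefficient tends to $1$ at the root. Elsewhere it tends to the difference between the values of $\alpha+\beta$ for $t$ and for its parent. This difference is nonzero, because the next step, already applied to the parent, shows that the two intervals share exactly one endpoint. So the available cuts are the lines $u+\eta_nv=\gamma$, $\gamma\in\mathbb R$, where $\eta_n\to0$.

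**The threshold.** The response $y-\ell_t^-$ converges uniformly to a function whose average over $v$ is $u^2$ plus an affine function. This average is not constant on $[\alpha,\beta]$, so its means on the two sides of some $\gamma_0\in(\alpha,\beta)$ differ. The best impurity decrease is therefore eventually bounded away from zero.

The responses are bounded, so (1) is at most a constant times $\min\{w(t_L),w(t_R)\}$. Both chosen children thus keep a share of the sample bounded away from zero. Along a subsequence, the chosen threshold converges to a point of $(\alpha,\beta)$, and both children converge to strips of positive width. This completes the induction.

For each leaf $t$, the minimum of $\int_t(f-\ell)^2$ over affine $\ell$ converges to the corresponding minimum on its strip, again by convergence of strictly convex quadratics. The widths of these strips sum to one, so (7) finishes the proof. $\blacksquare$

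### 6.4 Proof of Theorem 3

**Step 1: training error.** Fix a sum $g\in\mathcal G$, and put $\rho=\lambda K2^K/(4n)$. We show that on every sample,

$$\|y-h\|_n^2-\|y-g\|_n^2\le\rho+\frac1\kappa\left(\sum_{k<K}\frac1{W_k}\right)^{-1}, \tag{8}$$

where the last term is zero if some $W_k=0$.

Let $z_1<\dots<z_m$ be the values of $a_j^\top x_i$ in a node $t$. At the sample points of $t$,

$$g_j(a_j^\top x)=g_j(z_1)+\sum_{l<m}\big(g_j(z_{l+1})-g_j(z_l)\big)\mathbf 1\{a_j^\top x>z_l\}.$$

Taking inner products with $r_t$, summing over $j$ and applying Lemma 1 gives $2\langle r_t,g\rangle_t\le V(t)\sqrt{w(t)\Delta^*(t)}$. Expanding $y-g=r_t-(g-\ell_t)$ and using Lemma 1 again,

$$\|r_t\|_t^2-\|y-g\|_t^2\le2\langle r_t,g-\ell_t\rangle_t\le V(t)\sqrt{w(t)\Delta^*(t)}+\frac{\lambda K}{2n}.$$

Let $e_k=\sum_{t\in T_k}\|r_t\|_t^2-\|y-g\|_n^2-\rho$, which is nonincreasing by (3). For $k<K$, sum the last display over the at most $2^{K-1}$ nodes of $T_k$. The Cauchy–Schwarz inequality and (3) give

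$$e_k\le\Big(W_k\sum_{t\in T_k}\Delta^*(t)\Big)^{1/2}\le\Big(\frac{W_k(e_k-e_{k+1})}\kappa\Big)^{1/2}.$$

Clipping to $[-Y,Y]$ does not increase the training error, so the left side of (8) is at most $\rho+e_K$. If $e_K\le0$, we are done. Otherwise $e_k$ and $W_k$ are positive for all $k<K$, and

$$\frac1{e_{k+1}}-\frac1{e_k}\ge\frac{e_k-e_{k+1}}{e_k^2}\ge\frac\kappa{W_k}.$$

Summing over $k<K$ proves (8).

**Step 2: from training error to risk.** We show that

$$\mathbb E\|h-f\|^2\le2\,\mathbb E\big[\|y-h\|_n^2-\|y-f\|_n^2\big]+C\,\frac{2^Kd\log^2n}n. \tag{9}$$

Draw an independent second sample $(x_i',y_i')_{i\le n}$. Put

$$\delta_i=h(x_i)-f(x_i),\qquad\epsilon_i=y_i-f(x_i),\qquad q_i=\tfrac32\delta_i^2-4\epsilon_i\delta_i.$$

Define $\delta_i',\epsilon_i',q_i'$ in the same way on the second sample, with the same $h$. Consider

$$
\begin{aligned}
D&=\sum_i(q_i'-q_i)-\frac12\sum_i(\delta_i^2+\delta_i'^2)\\
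&=\sum_i(\delta_i'^2-4\epsilon_i'\delta_i')-2\sum_i(\delta_i^2-2\epsilon_i\delta_i).
\end{aligned}
$$

Since $\mathbb E[\epsilon_i'\delta_i']=0$, the second line shows that

$$\frac{\mathbb ED}n=\mathbb E\|h-f\|^2-2\,\mathbb E\big[\|y-h\|_n^2-\|y-f\|_n^2\big].$$

It remains to bound $\mathbb ED$.

*Rounding.* Let $L$ be the largest value of $|y|$ or $|f(x)|$ among the $2n$ observations. If $L=0$ then $D=0$, so assume $L>0$. Round the $2n$ values of $h$ down to multiples of $L/n$. They stay in $[-L,L]$, so every $\delta$ and $\epsilon$ is at most $2L$ in absolute value. The derivatives of $D$ in $\delta_i'$ and $\delta_i$ are then bounded by $12L$ and $16L$. Rounding thus changes $D$ by at most $28L^2$.

*Counting.* Condition on the $n$ unordered pairs $\{(x_i,y_i),(x_i',y_i')\}$. This fixes $L$ and leaves at most $2n$ possible values of $Y$. Pad the tree with trivial splits so that it has $2^{K+1}-1$ nodes.

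On the $2n$ points, each split is determined by $2n$ affine inequalities in $d+1$ parameters. Given $Y$, each rounded leaf function is determined by at most $4n^2$ such inequalities, one for each point and each level $jL/n$ with $-n<j\le n$. So the vector of rounded values lies in a set that depends only on the unordered pairs and has size at most

$$N=(4n^2+1)^{(d+1)2^{K+1}}.$$

*Symmetrizing.* Fix a vector in this set and evaluate $D$ at it. Swapping the members of pair $i$ changes the sign of $q_i'-q_i$ and preserves $\delta_i^2+\delta_i'^2$. Under our conditioning, these signs are independent and uniform. Also $|q_i|\le11L|\delta_i|$, and likewise for $q_i'$, so

$$(q_i'-q_i)^2\le242L^2(\delta_i^2+\delta_i'^2).$$

Take $\tau=1/(242L^2)$. Since $\cosh s\le e^{s^2/2}$, the conditional expectation of $e^{\tau D}$ is at most

$$\exp\Big(\frac{\tau^2}2\sum_i(q_i'-q_i)^2-\frac\tau2\sum_i(\delta_i^2+\delta_i'^2)\Big)\le1.$$

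Summing over the set and applying Jensen's inequality, the conditional expectation of the largest value of $D$ is at most $\tau^{-1}\log N$. Therefore

$$\mathbb ED\le(28+242\log N)\,\mathbb EL^2.$$

*Tails.* With maxima taken over the $2n$ observations, conditional Jensen gives $\mathbb E\max f(x)^2\le\mathbb E\max y^2$. By Assumption 1,

$$\mathbb EL^2\le2\,\mathbb E\max y^2\le4M^2+4\int_0^\infty\min\{1,2nc_1e^{-c_2s}\}\,ds\le C'\log n,$$

where $C'$ depends only on $c_1,c_2,M$. As $\log N=O(2^Kd\log n)$, this proves (9).

**Step 3: combining the bounds.** If $2^K>n$, then $\mathbb E\|h-f\|^2\le4\,\mathbb EL^2\le4C'\log n$. After enlarging $C$, the last term of the theorem already exceeds this.

If $2^K\le n$, then $K\le\log_2n$, so $\rho\le\lambda2^Kd\log^2n/n$. Combining (8) and (9) with the identity $\mathbb E[\|y-g\|_n^2-\|y-f\|_n^2]=\|g-f\|^2$ gives

$$\mathbb E\|h-f\|^2\le2\left\{\|g-f\|^2+\frac1\kappa\,\mathbb E\Big(\sum_{k<K}\frac1{W_k}\Big)^{-1}+(C+\lambda)\frac{2^Kd\log^2n}n\right\}. \tag{10}$$

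Since $W_k\le V^2$, the middle term is at most $V^2/(\kappa K)$. For $g\in\mathcal F$ with $\|g\|_{\mathcal L_1}<\infty$, apply this bound to sums that converge to $g$ with $V\to\|g\|_{\mathcal L_1}$. Taking the infimum over $g$ proves the theorem. $\blacksquare$

### 6.5 Proof of Corollary 4

As in Step 3, we may assume $2^K\le n$. Then $1/K\le(\log_2n)/K^2$, which gives (a).

For (b), put $p_k=2(k+1)/(K(K+1))$, so that $\sum_{k<K}p_k=1$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big(\sum_{k<K}\frac1{W_k}\Big)^{-1}\le\sum_{k<K}p_k^2\,\mathbb EW_k\le\frac{2AV^2}{K(K+1)}.$$

Substituting this into (10) proves (b). $\blacksquare$

## 7 Conclusion

The $1/K^2$ oracle inequality stated for FC-ODT is false. With constants independent of the dimension, the optimal depth rate for ridge expansions is $1/K$, with or without feature concatenation. FC-ODT attains this rate once it has nearly greedy splits, an intercept and clipped output, while its original splitting rule may give no rate at all. We have not addressed how to find such splits efficiently, or whether greedy trees admit a faster rate in fixed dimension.
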